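# Max-Distance Sketch-and-Project Can Beat Every Non-Adaptive Schedule by a Factor Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations the max-distance rule can save over the best non-adaptive schedule of sketches. The schedule may be deterministic or random, and it may be designed with full knowledge of the matrix. With $n$ unknowns, $q$ sketches and relative accuracy $\epsilon\le 1/2$, we show that no adaptive rule improves the worst-case iteration count by more than a factor $O(\min\{n,\ \log(2q)\log(1/\epsilon)\})$.

Our main result is that the max-distance rule itself attains this bound whenever $q\ge n^{C_0}$, where $C_0$ is a large absolute constant. For the Kaczmarz method we construct one system for each $\epsilon$. With sketches of size $O(\log n)$, one system works for all $\epsilon$, and its worst-case asymptotic convergence exponents differ by a factor $\Omega(n)$. A comparison of the usual one-step spectral constants can reveal at most a factor $O(\log q)$. The systems are very ill-conditioned, and the results concern iterations rather than flops.

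## 1 Introduction

Let $\mathbf Ax=b$ be a consistent linear system with $0\ne\mathbf A\in\mathbb R^{m\times n}$. Let $x^*$ be its solution of least $\mathbf B$-norm, where $\mathbf B$ is symmetric positive definite. Projection methods approach $x^*$ by enforcing a small part of the system at each iteration. The parts can be ordered in advance, or they can be chosen by inspecting the current residual. We ask how much the second option can gain.

### 1.1 Sketch-and-project methods

Fix sketching matrices $\mathbf S_1,\dots,\mathbf S_q$. Iteration $k$ of the sketch-and-project method [6] selects an index $i_k$ and projects $x^k$, in the $\mathbf B$-norm, onto the solutions of $\mathbf S_{i_k}^\top\mathbf Ax=\mathbf S_{i_k}^\top b$. The Kaczmarz method is the case in which $\mathbf B=\mathbf I$ and each sketch selects one row.

Let $\mathbf Z_i$ be the orthogonal projector onto $\operatorname{Range}(\mathbf B^{-1/2}\mathbf A^\top\mathbf S_i)$. The error $e^k=\mathbf B^{1/2}(x^k-x^*)$ satisfies

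$$
e^{k+1}=(\mathbf I-\mathbf Z_{i_k})e^k,\qquad \|e^{k+1}\|^2=\|e^k\|^2-\|\mathbf Z_{i_k}e^k\|^2. \tag{1}
$$

We take $e^0$ in the invariant subspace $E=\operatorname{Range}(\mathbf B^{-1/2}\mathbf A^\top)$, and we assume that no nonzero vector of $E$ is annihilated by every $\mathbf Z_i$. The number $\|\mathbf Z_ie^k\|^2$ is the *sketched loss* of sketch $i$. The *max-distance rule* selects a sketch of largest loss.

### 1.2 Sampling of indices

**Max-distance and fixed probabilities.** Gower, Molitor, Moorman and Needell [5] analyze these rules through the constants

$$
\sigma_\infty^2=\min_{e\in E,\ \|e\|=1}\ \max_i\|\mathbf Z_ie\|^2,\qquad 
\sigma_p^2=\min_{e\in E,\ \|e\|=1}\ \sum_ip_i\|\mathbf Z_ie\|^2 .
$$

Their Theorem 7 gives $\mathbb E\|e^k\|^2\le(1-\sigma_p^2)^k\|e^0\|^2$ for independent sampling from $p$. Their Theorem 8 gives $\|e^k\|^2\le(1-\sigma_\infty^2)^k\|e^0\|^2$ for max-distance. They also show that, after the first step, max-distance improves on $\sigma_p^2$ by at least the factor $1/(1-\min_ip_i)$. This factor is at most $q/(q-1)$.

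For the Kaczmarz method and coordinate descent, such bounds go back to Nutini et al. [11, 12]. They observe that the greedy constant can be far larger than the constant for *uniform* sampling. Reweighting removes all but a factor $O(\log q)$ of any such gap, by an argument of Nemirovski, Roos and Terlaky [10] that we recall in Lemma 1. Haddock and Ma [7] and Steinerberger [14] give related one-step bounds for partially greedy rules.

**Other non-adaptive orders.** Independent sampling is only one way to ignore the residual. Cyclic and reshuffled orders do so too, and their speeds can differ by polynomial factors [9, 15, 16]. To isolate the value of adaptivity, one has to compare against all such orders at once.

With exponentially many rows, a gain of order $n$ is easy to obtain. If the rows form a fine net of the sphere, one greedy step halves the error, while any $k$ predetermined steps fix a subspace of codimension at most $k$. With polynomially many rows, we know of no earlier example in which max-distance beats every non-adaptive order by more than a logarithmic factor.

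**Switched systems.** The same distinction appears in control theory. An example of Stanford and Urbano [13] shows that state-dependent switching can stabilize a family of matrices that no fixed switching sequence stabilizes. See [4, 8] for the resulting theory. We borrow from this literature the use of determinants to bound all fixed sequences simultaneously. That example uses matrices that are not projections and a controller designed for the purpose. Here the matrices must be orthogonal projections, and the controller is prescribed.

## 2 Contributions

### 2.1 Key quantity: the speed-up over non-adaptive schedules

A *schedule* is a finite sequence $\pi=(i_0,\dots,i_{k-1})$. Write $\mathbf P_\pi=(\mathbf I-\mathbf Z_{i_{k-1}})\cdots(\mathbf I-\mathbf Z_{i_0})$. For $0<\epsilon\le1/2$ we define three iteration counts.

- $T_{\rm na}(\epsilon)$ is the least $k$ for which some random schedule $\pi$ of length $k$ satisfies $\mathbb E\|\mathbf P_\pi e\|^2\le\epsilon^2\|e\|^2$ for all $e\in E$. The law of $\pi$ may depend on $\mathbf A$, $\mathbf B$, the sketches and $\epsilon$, but not on $e$.
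- $T_{\rm md}(\epsilon)$ is the least $k$ for which max-distance gives $\|e^k\|\le\epsilon\|e^0\|$ for every $e^0\in E$ and every way of breaking ties.
- $T_{\rm opt}(\epsilon)$ is the least $k$ for which each $e\in E$ has its own schedule $\pi$ of length $k$ with $\|\mathbf P_\pi e\|\le\epsilon\|e\|$.

No selection rule has a worst-case count below $T_{\rm opt}$, even with randomness, memory or lookahead. We call $T_{\rm na}/T_{\rm md}$ the *speed-up* of the max-distance rule.

### 2.2 A limit for every rule

Put $\ell=\ln(1/\epsilon)$. Theorem 2 shows that every system satisfies

$$
T_{\rm na}(\epsilon)\le\min\{5n,\ 35\,\ell\ln(2q)\}\;T_{\rm opt}(\epsilon).
$$

This covers the max-distance, capped and proportional rules of [5], as well as any other way of selecting the sketches.

### 2.3 The max-distance rule reaches the limit

Theorems 9 and 10 construct systems on which max-distance attains this bound up to an absolute constant.

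| Setting | Gain over the best non-adaptive schedule | Shown in |
|---|---|---|
| Any system and any rule | $O(\min\{n,\ell\ln(2q)\})$ | Theorem 2 |
| Max-distance Kaczmarz, one system for each $\epsilon$ | $\Omega(\min\{n,\ell\ln q\})$ | Theorem 9 |
| Max-distance with sketch size $O(\log n)$, one system for all $\epsilon$ | $\Omega(\min\{n,\ell\ln q\})$ | Theorem 10 |

*Table 1. The lower bounds assume $q\ge n^{C_0}$ and use at most $n$ unknowns and at most $q$ sketches.*

Thus the speed-up can be a power of $q$, although $\sigma_\infty^2/\max_p\sigma_p^2$ is always $O(\log q)$. The gain comes from the interaction of many consecutive greedy steps.

## 3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A superscript $+$ marks a value after one iteration. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Implied constants are absolute unless we say otherwise. Throughout, $0<\epsilon\le1/2$ and $\ell=\ln(1/\epsilon)$.

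### 3.1 Organization

Section 4 proves the limit for every rule. Section 5 motivates and defines the systems. Sections 6 and 7 analyze max-distance and non-adaptive schedules on them, and Section 8 combines the estimates.

## 4 A limit for every selection rule

We first compare the spectral constants, using the randomized rounding idea of [10] in its Gaussian form.

**Lemma 1.** *Let $\sigma_*^2=\max_p\sigma_p^2$. Then $\sigma_\infty^2\le4\ln(2q)\,\sigma_*^2$.*

*Proof.* By the minimax theorem, there is a positive semidefinite $\mathbf X$ on $E$ with trace one and $\operatorname{tr}(\mathbf Z_i\mathbf X)\le\sigma_*^2$ for all $i$. Let $\zeta\sim N(0,\mathbf X)$. Then $\|\mathbf Z_i\zeta\|^2/\sigma_*^2$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most one. Convexity gives $\mathbb E\exp(\|\mathbf Z_i\zeta\|^2/(4\sigma_*^2))\le\sqrt2$. By Jensen's inequality,

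$$
\sigma_\infty^2=\sigma_\infty^2\,\mathbb E\|\zeta\|^2\le\mathbb E\max_i\|\mathbf Z_i\zeta\|^2\le4\sigma_*^2\ln(\sqrt2\,q).\qquad\square
$$

**Theorem 2.** *For every system and every set of sketches as in Section 1.1,*

$$
T_{\rm na}(\epsilon)\le\min\{5\operatorname{rank}\mathbf A,\ 35\,\ell\ln(2q)\}\;T_{\rm opt}(\epsilon).
$$

*Proof.* Put $T=T_{\rm opt}(\epsilon)$. For the first bound we build a deterministic schedule in rounds. Let $\mathbf M$ be the product so far, viewed as an operator on $E$. Let $\mu_1\ge\mu_2\ge\cdots$ be its singular values, with left singular vectors $f_1,f_2,\dots$. Stop if $\mu_1\le\epsilon$. Otherwise append a schedule $\pi$ of length $T$ with $\|\mathbf P_\pi f_1\|\le\epsilon$.

In the basis of right singular vectors of $\mathbf M$, the matrix $\mathbf I+\epsilon^{-4}(\mathbf P_\pi\mathbf M)^\top\mathbf P_\pi\mathbf M$ has diagonal entries $1+\epsilon^{-4}\mu_j^2\|\mathbf P_\pi f_j\|^2$. By Hadamard's inequality, the round multiplies $\det(\mathbf I+\epsilon^{-4}\mathbf M^\top\mathbf M)$ by at most

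$$
\frac{1+\epsilon^{-2}\mu_1^2}{1+\epsilon^{-4}\mu_1^2}\le2\epsilon^2\le\epsilon .
$$

This determinant is initially at most $\epsilon^{-5\dim E}$ and is always at least one. Hence there are at most $5\dim E$ rounds.

For the second bound we use a standard estimate from greedy approximation (compare [3]). Let $e^0$ be a unit vector attaining $\sigma_\infty^2$, and follow a schedule with $\|e^T\|\le\epsilon$. By (1) and Cauchy–Schwarz,

$$
\tfrac12\le\langle e^0,e^0-e^T\rangle=\sum_{k<T}\langle\mathbf Z_{i_k}e^0,\mathbf Z_{i_k}e^k\rangle\le\sigma_\infty\sqrt T .
$$

Lemma 1 now gives $1/\sigma_*^2\le16T\ln(2q)$. Independent sampling from the best $p$ therefore needs at most $\lceil2\ell/\sigma_*^2\rceil\le35\,\ell\,T\ln(2q)$ iterations. $\square$

## 5 Geometric viewpoint and construction

### 5.1 Motivation

We use nearly parallel subspaces, at angles of order $\delta$. Projecting from one to another changes volume by a factor $1-O(\delta^2)$. A non-adaptive schedule must contract all $d$ directions, so it needs about $d\ell/\delta^2$ steps.

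To do better, max-distance has to remove parts of the error almost exactly, one after another. The obstacle is that a greedy rule tends to level the error and then shrink all of its parts together.

We prevent this by making the rule slow to change its choice. The sketches come in groups. While the rule stays in a group $g$, an auxiliary variable jumps between $\pm N_gu_g$, where $N_g$ measures the error seen by that group. The directions $u_g$ are almost orthogonal. Staying in $g$ therefore gains about $4N_g^2$, while moving to $h$ gains about $N_g^2+N_h^2$. The rule stays until $N_g$ falls to about $1/\sqrt3$ of the best available value. We choose the groups so that, when the error is level, this leaves enough time to remove one part of it.

### 5.2 Cells and groups

Fix integers $s\ge129$ and $L\ge1$, and put $d=sL$ and $\kappa=10^{-4}$. Split $y\in\mathbb R^d$ into *cells* $y_1,\dots,y_s\in\mathbb R^L$, and write $\|y\|_\infty=\max_j\|y_j\|$.

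Choose a finite set $\mathcal N=-\mathcal N$ of unit vectors in $\mathbb R^L$ such that

$$
\nu(x):=\max_{\beta\in\mathcal N}\langle\beta,x\rangle\ge(1-\kappa)\|x\|\qquad\text{for all }x\in\mathbb R^L .
$$

The volume bound for nets allows $|\mathcal N|\le C^L$.

A *group* $g=(t,F)$ consists of a *target* $t\in\{1,\dots,s\}$ and a set $F$ of $128$ other indices. Its weights are $\omega_t=16$, $\omega_j=1$ for $j\in F$, and $\omega_j=0$ otherwise. Let $\mathcal V_g$ be the set of $v\in\mathbb R^d$ with $v_j\in\omega_j\mathcal N$ for every $j$. This set is symmetric, and all its elements have norm $K=\sqrt{384}$. Define

$$
N_g(y)=\max_{v\in\mathcal V_g}\langle v,y\rangle=16\,\nu(y_t)+\sum_{j\in F}\nu(y_j),\qquad N(y)=\max_gN_g(y).
$$

Then

$$
16(1-\kappa)\|y\|_\infty\le N(y)\le144\|y\|_\infty. \tag{2}
$$

Assign a unit vector $u_g\in\mathbb R^\tau$ to each group so that $|\langle u_g,u_h\rangle|\le\kappa$ for $g\ne h$. There are at most $s^{129}$ groups, so normalized random sign vectors and Hoeffding's inequality allow $\tau\le C\ln s$.

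Finally, choose a set $\mathcal W$ of at most $C^\tau$ unit vectors in $\mathbb R^\tau$ such that

$$
\max_{w\in\mathcal W}|\langle w,x\rangle|\ge(1-\kappa^2/4)\|x\|\qquad\text{for all }x\in\mathbb R^\tau. \tag{3}
$$

### 5.3 The two systems

Let $0<\delta\le10^{-6}$ and $\mathbf B=\mathbf I$. The unknown is $(z,y)\in\mathbb R^\tau\times\mathbb R^d$. Since (1) involves only the error, we take the right-hand side to be zero.

The **block system** has one sketch for each group $g$ and each $v\in\mathcal V_g$. It consists of the $\tau$ equations

$$
z-\delta\langle v,y\rangle u_g=0. \tag{4}
$$

The **row system** is solved by the Kaczmarz method. It has one row for each $g$, each $v\in\mathcal V_g$ and each $w\in\mathcal W$:

$$
\big\langle w,\ z-\delta\langle v,y\rangle u_g\big\rangle=0. \tag{5}
$$

Both systems have full column rank, because the equations for $v$ and $-v$ force $z=0$ and then $N(y)=0$. For an absolute constant $C_1\ge1$, both have

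$$
\text{at most }\ sL+C_1\ln s\ \text{ unknowns and at most }\ s^{C_1}e^{C_1L}\ \text{ sketches}. \tag{6}
$$

One analysis of max-distance covers both systems.

**Lemma 3.** *A max-distance step for the block system is a max-distance step for the equations (5) with $\mathcal W$ replaced by the whole unit sphere.*

*Proof.* Fix a block, with projector $\mathbf Z$. As $w$ ranges over the sphere, the normals of (5) take every direction in the range of $\mathbf Z$. The largest distance from $e$ to one of these hyperplanes is therefore $\|\mathbf Ze\|$. If $\mathbf Ze\ne0$, it is attained by the normal parallel to $\mathbf Ze$, and projecting onto that hyperplane gives $e-\mathbf Ze$. $\square$

Section 6 uses no property of $\mathcal W$ other than (3), which also holds for the whole sphere.

## 6 Convergence of the max-distance rule

Write the current error as $(\delta\xi,y)\ne0$, and abbreviate $N_g=N_g(y)$ and $N=N(y)$. Define

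$$
D_g=\max_{v\in\mathcal V_g}\|\xi-\langle v,y\rangle u_g\|,\qquad D=\max_gD_g .
$$

The symmetry of $\mathcal V_g$ gives

$$
D_g^2=\|\xi\|^2+N_g^2+2N_g|\langle u_g,\xi\rangle|,\qquad 
\sqrt{\|\xi\|^2+N^2}\le D\le\|\xi\|+N. \tag{7}
$$

We say that the error is *locked to $g$* if $\xi$ lies within distance $5\kappa N$ of $N_gu_g$ or of $-N_gu_g$. A locked error satisfies $\|\xi\|\le2N$.

### 6.1 One iteration

**Lemma 4.** *Suppose max-distance selects the equation $(g,v,w)$.*

*(a) We have $D_g\ge(1-\kappa^2)D$ and $\|\xi^+-\langle v,y\rangle u_g\|\le\kappa D$.*

*(b) If $\|\xi\|\le2N$, then the new error is locked to $g$, and*

$$
y^+=y-\lambda\bar v,\qquad\text{where }\ \bar v\in\mathcal V_g,\quad\langle\bar v,y\rangle=N_g,\quad\tfrac12\delta^2N\le\lambda\le3\delta^2N .
$$

*Proof.* Put $R=\xi-\langle v,y\rangle u_g$, $\alpha=\langle w,u_g\rangle$ and $\theta=(1+\delta^2\alpha^2K^2)^{-1}$. The equation has normal $(w,-\delta\alpha v)$ and loss $\delta^2\theta\langle w,R\rangle^2$. The update is

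$$
\xi^+=\xi-\theta\langle w,R\rangle w,\qquad y^+=y+\delta^2\theta\alpha\langle w,R\rangle v. \tag{8}
$$

Every equation has $1-\kappa^2/2\le\theta\le1$. By (3), the selected equation therefore satisfies

$$
\|R\|^2\ge\theta\langle w,R\rangle^2\ge(1-\kappa^2)D^2. \tag{9}
$$

This proves the first claim in (a). The second follows from

$$
\|\xi^+-\langle v,y\rangle u_g\|^2=\|R\|^2-(2\theta-\theta^2)\langle w,R\rangle^2\le D^2-\theta\langle w,R\rangle^2\le\kappa^2D^2 .
$$

For (b), note that $N>0$ and $D\le3N$. The vectors $R$ and $\xi$ have the same component orthogonal to $u_g$. By (7) and (9),

$$
\langle u_g,R\rangle^2\ge\|R\|^2-\|\xi\|^2\ge N^2-\kappa^2D^2 .
$$

Set $\lambda=\delta^2\theta|\alpha\langle w,R\rangle|=\delta^2|\langle u_g,\xi-\xi^+\rangle|$. By (a), $\xi-\xi^+$ is within $\kappa D$ of $R$. Hence $\delta^2(N-2\kappa D)\le\lambda\le\delta^2D$. This gives the stated bounds on $\lambda$ and shows that $\alpha\ne0$.

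For fixed $g$ and $w$, the factor $\theta$ does not depend on $v$. The selected $v$ thus maximizes $|\langle w,\xi\rangle-\alpha\langle v,y\rangle|$ over the symmetric set $\mathcal V_g$. Consequently

$$
|\langle v,y\rangle|=N_g\qquad\text{and}\qquad\alpha\langle v,y\rangle\langle w,\xi\rangle\le0 .
$$

By (8), $\langle y^+-y,y\rangle\le0$. Writing $y^+=y-\lambda\bar v$ with $\bar v=\pm v$, we obtain $\langle\bar v,y\rangle=N_g$.

Finally, the step changes each $N_h$ by at most $K^2\lambda\le\kappa N$. By (a), $\xi^+$ is within $4\kappa N\le5\kappa N(y^+)$ of one of the points $\pm N_g(y^+)u_g$. $\square$

Next we show that the rule enters a group only when that group is nearly the best, and leaves it only when it is much worse.

**Lemma 5.** *Suppose the error is locked to $g$ and max-distance selects an equation of group $h$.*

*(a) If $h=g$, then $N_g\ge0.4N$.*

*(b) If $h\ne g$, then $N_g\le0.6N$ and $N_h\ge(1-48\kappa)N$.*

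*Proof.* Scale so that $N=1$. Put $a=N_g$ and $\mu=\max\{2a,\sqrt{a^2+1}\}\in[1,2]$. Let $\widetilde D_h$ and $\widetilde D$ be the values of $D_h$ and $D$ at $\xi=\pm au_g$. They do not depend on the sign, and they differ from the actual values by at most $5\kappa$.

By (7), $\widetilde D_g=2a$ and $\widetilde D\ge\mu$. Lemma 4(a) gives $D_h\ge D-\kappa$ for the selected group. Therefore

$$
\widetilde D_h\ge\mu-11\kappa .
$$

If $h=g$, this gives $2a\ge1-11\kappa$, which proves (a).

If $h\ne g$, then (7) gives

$$
\widetilde D_h\le\sqrt{(1+\kappa)(a^2+N_h^2)}\le\sqrt{a^2+N_h^2}+\kappa .
$$

Hence $a^2+N_h^2\ge(\mu-12\kappa)^2\ge\mu^2-48\kappa$. Since $N_h\le1$, the two terms defining $\mu$ yield $3a^2\le1+48\kappa$ and $N_h\ge N_h^2\ge1-48\kappa$. $\square$

**Lemma 6.** *In the situation of Lemma 4(b), every cell satisfies*

$$
\|y_j\|-\omega_j\lambda\ \le\ \|y_j^+\|\ \le\ \max\{\|y_j\|-\tfrac12\omega_j\lambda,\ \omega_j\lambda\},
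$$

*where the $\omega_j$ are the weights of the selected group.*

*Proof.* The first bound is the triangle inequality. Put $a=\omega_j\lambda$. Since $\bar v$ attains $N_g$, we have $\langle\bar v_j,y_j\rangle=\omega_j\nu(y_j)$. Thus

$$
\|y_j^+\|^2\le\|y_j\|^2-2(1-\kappa)a\|y_j\|+a^2 .
$$

The right side is at most $(\|y_j\|-a/2)^2$ if $\|y_j\|\ge a$, and at most $a^2$ otherwise. $\square$

### 6.2 Counting the iterations

**Theorem 7.** *If $\delta\le10^{-6}\epsilon/s$, then both systems satisfy*

$$
T_{\rm md}(\epsilon)\le C\,(s+\ell)\,\delta^{-2}.
$$

*Proof.* Let $\|e^0\|=1$. By (1), $\|y\|_\infty\le1$ at all times.

*Step 1: the error becomes locked.* As long as $\|\xi\|>2N$, Lemma 4(a) and (7) give $\|\xi^+\|\le N+\kappa D\le\frac23\|\xi\|$. By (2), such an error has norm at most $\sqrt s\,\|\xi\|$. Initially $\|\xi\|\le1/\delta$. Within $O(\ln(1/\delta))$ iterations, therefore, either the accuracy is reached or $\|\xi\|\le2N$.

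In the second case, Lemma 4(b) shows that every later error is locked to the group just used. We consider only these later errors from now on.

*Step 2: empty cells, epochs and runs.* Put $\phi=7000\delta^2$ and $H_*=\epsilon/(2\sqrt s)$, so that $\phi\le10^{-4}H_*$. Every step has $\omega_j\lambda\le16\cdot3\cdot144\,\delta^2\le\phi$. By Lemma 6, $\max\{\|y_j\|,\phi\}$ never increases. Call a cell *empty* if $\|y_j\|\le\phi$. Empty cells stay empty.

Once $\|y\|_\infty\le H_*$, the error has norm at most $\sqrt s\,H_*+288\delta H_*\le\epsilon$. We divide the earlier steps into *epochs*. For $H\in\{1,0.99,0.99^2,\dots\}$, the epoch of level $H$ consists of the steps taken from errors with

$$
0.99H<\|y\|_\infty\le H .
$$

Each epoch is an interval of time, and there are $O(\ell+\ln s)$ of them. Within an epoch,

$$
15H\le N\le144H,\qquad \phi\le10^{-4}H. \tag{10}
$$

Fix an epoch. Call a cell *high* if $\|y_j\|\ge0.9H$. The set of high cells can only shrink. A *run* is a maximal sequence of consecutive steps of the epoch that use the same group. If consecutive steps of one run lead from $y$ to $y'$, and their values of $\lambda$ sum to $\Lambda$, then Lemma 6 gives

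$$
\|y_j\|-\omega_j\Lambda\le\|y_j'\|\le\max\{\|y_j\|-\tfrac12\omega_j\Lambda,\ \phi\}. \tag{11}
$$

*Step 3: a run has at most $\delta^{-2}$ steps.* Each step has $\lambda\ge7.5\,\delta^2H$. By (11), after $\lceil\delta^{-2}/3\rceil$ steps of a run, all cells of positive weight in its group $g$ are empty. Then $N_g\le144\phi<6H$. By (10) and Lemma 5(a), the run cannot continue.

*Step 4: the progress made by a run.* Consider a run that is neither the first nor the last of its epoch. Let its group be $g=(t,F)$. Let $y$ and $y'$ be the values before and after it, and let $\Lambda$ be the sum of its values of $\lambda$. Lemma 5(b) applies at both ends, so

$$
N_g(y)\ge(1-48\kappa)N(y),\qquad N_g(y')\le0.6\,N(y'). \tag{12}
$$

We claim that the target is high when the run starts. Otherwise, exchange $t$ with the index $j$ of a largest cell. This produces a group whose value exceeds $N_g(y)$ by at least $15(\nu(y_j)-\nu(y_t))>H$. But (10) and (12) give $N(y)-N_g(y)\le48\kappa\cdot144H<H$, a contradiction.

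Since $\|y_j'\|\le\|y_j\|+\phi$ for every $j$, we have

$$
N(y')\le\frac{N(y)}{1-\kappa}+144\phi\le1.002\,N(y).
$$

Together with (12), this yields

$$
\sum_j\omega_j\|y_j\|\ge0.995\,N(y),\qquad 
\sum_j\omega_j\|y_j'\|\le\frac{N_g(y')}{1-\kappa}\le0.602\,N(y).
$$

By (11), each cell in $F$ loses at most $\Lambda$ in norm, and the target loses at most $\min\{16\Lambda,H\}$. Hence

$$
0.39\,N(y)\le128\Lambda+16\min\{16\Lambda,H\}. \tag{13}
$$

This has two consequences.

- Since $N(y)\ge15H$, we get $384\Lambda\ge5.85H$, and so $8\Lambda\ge0.12H$. By (11), the target is no longer high after the run.
- If at least $129$ cells are high when the run starts, then $N(y)\ge144\cdot0.9(1-\kappa)H\ge129H$. Now (13) gives $128\Lambda\ge34H$, and so $8\Lambda>H$. By (11), the target is empty after the run.

*Step 5: the total.* Among the runs considered in Step 4, each one that starts with at least $129$ high cells empties a new cell. At most $128$ runs per epoch start with fewer, because each of them reduces the number of high cells. Including the first and last runs, an epoch therefore has at most $130$ more runs than newly emptied cells.

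A cell is emptied at most once. There are thus at most $s+O(\ell+\ln s)$ runs in all, and Steps 1 and 3 complete the proof. $\square$

## 7 Convergence of non-adaptive schedules

**Theorem 8.** *The bound*

$$
T_{\rm na}(\epsilon)\ge\frac{d\,\ell}{3K^2\delta^2}
$$

*holds in each of the following cases:*

*(a) for the block system, for all $\delta\le10^{-6}$ and all $\epsilon$;*

*(b) for the row system, when $\delta$ is sufficiently small in terms of $\epsilon$, $d$ and $\mathcal W$.*

*Proof.* Fix a schedule. Its first $k$ steps map the initial error $(0,y)$ to $(\delta\mathbf X_ky,\mathbf Y_ky)$, where $\mathbf X_0=0$, $\mathbf Y_0=\mathbf I$ and $\|\mathbf Y_k\|\le1$. It suffices to show that every schedule satisfies

$$
\det\mathbf Y_k>\epsilon^d\qquad\text{whenever }\ k\le\frac{d\ell}{3K^2\delta^2}. \tag{14}
$$

Indeed, the arithmetic–geometric mean inequality gives

$$
\tfrac1d\|\mathbf Y_k\|_F^2\ge(\det\mathbf Y_k)^{2/d}. \tag{15}
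$$

The left side is the average of $\|\mathbf Y_ky\|^2$ over the $d$ coordinate vectors $y$. After taking expectations over any law of the schedule, (14) shows that one of these starts has $\mathbb E\|e^k\|^2>\epsilon^2$.

*(a)* Suppose the error satisfies (4) for $(g,v)$, and project it onto the block $(h,v')$. For the initial error, take $v=0$. The optimality condition for the projection is

$$
(\mathbf I+\delta^2v'v'^\top)\,y^+=(\mathbf I+\delta^2\langle u_g,u_h\rangle v'v^\top)\,y .
$$

Each step therefore multiplies $\det\mathbf Y_k$ by

$$
\frac{1+\delta^2\langle u_g,u_h\rangle\langle v,v'\rangle}{1+K^2\delta^2}\ \ge\ \frac{1-K^2\delta^2}{1+K^2\delta^2}\ >\ e^{-3K^2\delta^2}. \tag{16}
$$

This proves (14).

*(b)* In this part, implied constants may depend on $\epsilon$, $d$ and $\mathcal W$, but not on $\delta$ or the schedule.

The row used at step $j$ has the form $(w_j,-\delta\beta_j)$ with $w_j\in\mathcal W$ and $\|\beta_j\|\le K$. Put

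$$
\theta_j=(1+\delta^2\|\beta_j\|^2)^{-1},\qquad r_j=\theta_j(\mathbf X_j^\top w_j-\mathbf Y_j^\top\beta_j),\qquad\mathbf G_j=\mathbf Y_j^\top\mathbf Y_j+\delta^2\mathbf X_j^\top\mathbf X_j .
$$

The projection gives

$$
\mathbf X_{j+1}=\mathbf X_j-w_jr_j^\top,\qquad
\mathbf Y_{j+1}=\mathbf Y_j+\delta^2\beta_jr_j^\top,\qquad
\mathbf G_{j+1}=\mathbf G_j-\frac{\delta^2}{\theta_j}r_jr_j^\top. \tag{17}
$$

The selected equation holds after the step, so

$$
\mathbf X_{j+1}=(\mathbf I-w_jw_j^\top)\mathbf X_j+w_j\beta_j^\top\mathbf Y_{j+1}.
$$

Apply Lemma 11 of the appendix to $\mathbf X_jy$ for each unit vector $y$. It gives $\|\mathbf X_j\|=O(1)$, and hence $\|r_j\|=O(1)$.

We prove (14) by induction on $k$, the case $k=0$ being clear. Suppose it holds for all $j<k$. The singular values of $\mathbf Y_j$ are at most one, so $\|\mathbf Y_j^{-1}\|\le\epsilon^{-d}$. Since $\mathbf Y_k-\mathbf Y_{k-1}=O(\delta^2)$, we also have $\det\mathbf Y_k>0$ and $\|\mathbf Y_k^{-1}\|=O(1)$ for small $\delta$.

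Put $\rho_j=\mathbf Y_j^{-\top}r_j=O(1)$. The matrix determinant lemma and (17) give

$$
\frac{\det\mathbf Y_{j+1}}{\det\mathbf Y_j}=1+\delta^2\langle\beta_j,\rho_j\rangle,\qquad
\frac{\det\mathbf G_{j+1}}{\det\mathbf G_j}=1-\delta^2\|\rho_j\|^2+O(\delta^4).
$$

Let $\psi=-\ln\det\mathbf Y_k$. Then $-\ln\det\mathbf G_k=2\psi+O(\delta^2)$. Summing logarithms over $k=O(\delta^{-2})$ steps gives two expressions for $\psi$:

$$
\psi=-\delta^2\sum_{j<k}\langle\beta_j,\rho_j\rangle+O(\delta^2),\qquad
\psi=\frac{\delta^2}{2}\sum_{j<k}\|\rho_j\|^2+O(\delta^2).
$$

Subtract the second from twice the first, and use $-2\langle\beta,\rho\rangle-\frac12\|\rho\|^2\le2\|\beta\|^2$. We obtain

$$
\psi\le2K^2\delta^2k+O(\delta^2)\le\tfrac23d\ell+O(\delta^2).
$$

The implied constant does not depend on $k$ in the range of (14). For small $\delta$ the right side is less than $d\ell$, which closes the induction. $\square$

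## 8 Consequences for row and block sketches

### 8.1 Max-distance Kaczmarz

**Theorem 9.** *There are absolute constants $c,C_0>0$ with the following property. For every $n\ge2$, $q\ge n^{C_0}$ and $0<\epsilon\le1/2$, there is a matrix of full column rank, with at most $n$ columns and at most $q$ rows, for which the Kaczmarz method satisfies*

$$
T_{\rm na}(\epsilon)\ge c\,\min\{n,\ \ell\ln q\}\;T_{\rm md}(\epsilon). \tag{18}
$$

*By Theorem 2, the largest speed-up over such matrices is therefore $\Theta(\min\{n,\ell\ln q\})$.*

*Proof.* If $n$ is below an absolute constant $n_0$, a single equation in one unknown suffices after decreasing $c$. For $n\ge n_0$, set $C_0=2C_1$ and

$$
L=\Big\lfloor\min\Big\{\frac{\ln q}{2C_1},\ \frac n{258}\Big\}\Big\rfloor,\qquad s=\Big\lfloor\frac n{2L}\Big\rfloor .
$$

For large $n_0$ we have $L\ge1$, $s\ge129$ and $n/4\le d\le n/2$. By (6), the row system has at most $n$ unknowns and at most $n^{C_1}q^{1/2}\le q$ rows.

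Choose $\delta$ small enough for Theorems 7 and 8(b). Then

$$
\frac{T_{\rm na}(\epsilon)}{T_{\rm md}(\epsilon)}\ge c\,\frac{sL\ell}{s+\ell}\ge\frac c2\min\{d,\ L\ell\}.
$$

Since $d\ge n/4$, $L\ge c\min\{\ln q,n\}$ and $\ell\ge\ln2$, this gives (18). $\square$

### 8.2 Block sketches and asymptotic rates

With small blocks, the system no longer depends on the accuracy.

**Theorem 10.** *For every sufficiently large $n$ and every $q\ge n^{C_0}$, there is a system with at most $n$ unknowns and at most $q$ sketches, each of size $O(\log n)$, on which (18) holds for all $0<\epsilon\le1/2$ simultaneously. Moreover, there is an $\eta>0$ such that the following hold for every $k$.*

*(a) Every max-distance trajectory satisfies $\|e^k\|\le\exp(n-c\eta k)\,\|e^0\|$.*

*(b) Every non-adaptive random schedule has a unit initial error with $\mathbb E\|e^k\|^2\ge\exp(-C\eta k/n)$.*

*Proof.* Use the block system with $s$ and $L$ as in the previous proof. Put $\delta=10^{-6}e^{-s}/s$ and $\eta=\delta^2$. Theorem 7, applied with accuracy $e^{-s}$, shows that any $T_0\le Cs/\eta$ consecutive max-distance steps reduce the error by the factor $e^{-s}$, where $T_0=T_{\rm md}(e^{-s})$. Repeating this estimate proves (a) and gives

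$$
T_{\rm md}(\epsilon)\le\lceil\ell/s\rceil\,T_0\le C(s+\ell)/\eta\qquad\text{for every }\epsilon .
$$

With Theorem 8(a), inequality (18) follows as before. Part (b) follows from (15), (16) and $d\ge n/4$. $\square$

Part (b) implies $\sigma_*^2=O(\eta/n)$, so Lemma 1 gives $\sigma_\infty^2=O(\eta\ln q/n)$. On these systems the guarantee of [5] places max-distance within a logarithmic factor of independent sampling. Its true worst-case exponent is $\Omega(n)$ times that of every non-adaptive schedule.

## 9 Conclusions

For $q\ge n^{C_0}$, the largest speed-up of the max-distance rule over the best non-adaptive schedule is $\Theta(\min\{n,\log q\,\log(1/\epsilon)\})$, and no selection rule has a speed-up of larger order on any system. The advantage established in [5] can thus grow to a factor linear in the dimension, and no further.

The construction has three limitations:

- The exponent $C_0$ is very large, and evaluating all the losses costs more than the iterations saved. We claim no gain in flops.
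- The parameter $\delta$ is exponentially small in Theorem 10, and we give no explicit value for it in Theorem 9.
- For single-row sketches, the system depends on $\epsilon$.

We do not know whether max-distance can attain a linear speed-up with $O(n)$ rows, with a polynomial condition number, or in the asymptotic rate of one Kaczmarz system with polynomially many rows.

## Appendix A: Auxiliary lemma

We use the following theorem of Aharoni, Duchet and Wajnryb [1]: *every sequence in a finite-dimensional Euclidean space obtained by successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.* For background on products of projections, including greedy ones, see [2].

**Lemma 11.** *Let $\mathcal W\subset\mathbb R^\tau$ be a finite set of unit vectors, and let $K>0$. There is a constant $M$, depending only on $\mathcal W$ and $K$, such that every sequence*

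$$
\xi_0=0,\qquad\xi_{j+1}=(\mathbf I-w_jw_j^\top)\xi_j+a_jw_j,\qquad w_j\in\mathcal W,\quad|a_j|\le K,
$$

*satisfies $\|\xi_j\|\le M$ for all $j$.*

*Proof.* For fixed $w_0,\dots,w_{j-1}$, the norm $\|\xi_j\|$ is a convex function of $(a_0,\dots,a_{j-1})$. It therefore suffices to consider $a_i=\pm K$. In that case $\xi_j=\Pi(0)$, where $\Pi$ is a composition of projections onto the finitely many hyperplanes $\langle w,\xi\rangle=\pm K$.

Suppose the values $\|\Pi(0)\|$ were unbounded. Each $\Pi$ is nonexpansive, so $\|\Pi(\xi)\|\ge\|\Pi(0)\|-\|\xi\|$. Any finite sequence of projections could then be extended to reach an arbitrarily large norm. Repeating this would produce one unbounded sequence, contradicting [1]. $\square$
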